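# Polynomial mixing of the spike-and-slab Gibbs sampler from initial models with false negatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-block Gibbs sampler for linear regression with a Gaussian spike-and-slab prior. Atchadé's bound on its mixing time assumes posterior contraction and an initial model that contains every relevant variable. We remove both assumptions. Under a sparse eigenvalue condition, a sufficiently sparse prior and a minimum signal condition, the mixing time is polynomial. Its degree does not depend on the sparsity, on the number of initial errors, or on the coherence of the design. The initial model can be empty if the signal is not too large. For a narrow spike and a start with a false negative, our upper and lower bounds match up to the logarithm of the warmness of the start. The proof combines a comparison inequality for mixtures with a Poincaré inequality on the model space, derived from the Loomis–Whitney inequality.

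## 1. Introduction

The cost of Gibbs sampling from a mixture with exponentially many components depends on where the chain starts. Components of negligible mass can ruin the spectral gap, even if a sensibly initialized chain never meets them. Atchadé [1] introduced approximate spectral gaps to discount such components, and applied them to the variable selection sampler of George and McCulloch [7]. With $n$ observations and $p$ regressors, Theorem 6 of [1] gives total variation accuracy $\zeta_0$ after

$$
\frac{A}{\gamma\rho}\log\Big(\frac1{\zeta_0}\Big)\;p^{\frac1{2\varrho}\left(s_\star+2\sqrt{1+k}+\mathsf C\right)^2}\;p^{k(u+1)}\Big(1+\frac{nk}{\sigma^2\rho}\Big)^{k/2} \tag{1.1}
$$

iterations. Here $\gamma$ and $1/\rho$ are the spike and slab variances, $p^{-(u+1)}$ is the prior odds of inclusion, $s_\star$ is the sparsity, and $\varrho$ is a sparse eigenvalue of order $s_0$. The term $\mathsf C$ is proportional to the coherence of the design and to the $\ell_1$-norm of the signal. The integer $k$ is at least four times the number $\mathsf{FP}$ of initial false positives.

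The bound (1.1) is polynomial only when $s_\star$, $\mathsf{FP}$ and $\mathsf C$ are bounded. It is conditional on posterior contraction, and it allows no initial false negative. Two questions are left open in [1]: whether the dependence on $\mathsf{FP}$ is tight, and what happens with false negatives, for which simulations suggested that polynomial mixing is lost.

We address both questions. Suppose that $(1+u)\varrho>1$, that the nonzero coefficients exceed a multiple of $\sigma\sqrt{\log(p)/n}$, and that the slab variance lies in a wide polynomial range. We show that, with high probability over the noise,

$$
A\,\frac{p^{u+1}}{\sqrt{\gamma\rho}}\;\mathsf W,\qquad \mathsf W\asymp(s_\star+\mathsf{FP})\log p+\mathsf V+\log\frac2{\zeta_0}, \tag{1.2}
$$

iterations suffice from every initial model for which $\mathsf W\lesssim us_0\log p$ (Theorem 5 and Corollary 6). Here $\mathsf V$ is essentially the energy of the signal that the initial model misses. For a narrow spike, one false negative already forces $p^{u+1}/\sqrt{\gamma\rho}$ iterations, up to a logarithmic factor (Proposition 8). If instead $(1+u)\varrho<1$, the hypotheses of [1] allow a mixing time as large as $p^{c\,\mathsf{FP}}$ (Proposition 9).

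The closest earlier results are [1], its journal version, and Jiang's analysis [9] of a related sampler. All start without false negatives. Statement numbers and formulas attributed to [1] are those of the arXiv version.

More is known for Metropolis–Hastings chains that integrate out the coefficients [4, 14, 16, 18]. Those analyses need each model to have a neighbor whose probability is larger by a factor exceeding the number of neighbors. In [16] this is verified through a uniform bound on projected noise. For a general design the constant in that bound grows with the model size, and the prior exponent has to grow with it. We need neither condition.

Kumar, Sarkar, Tian and Zhu [10, 11] design other algorithms, which handle every signal-to-noise ratio for Gaussian designs once $n\gtrsim s_\star^{3/2}\,\mathrm{polylog}(p)$. Our result is not comparable with theirs. It concerns the standard sampler, correlated designs and $n\gtrsim s_\star\log p$, but it deteriorates when many coefficients are close to the detection threshold.

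Section 2 states the form of the approximate spectral gap that we use. Section 3 gives the comparison inequality for mixtures. Section 4 contains the main theorem and the lower bounds. The proofs are in Section 5, and two auxiliary lemmas are in the appendix.

## 2. Approximate spectral gaps for Gibbs samplers

Let $\mathsf I$ be a finite set and $\pi(i,x)$ a positive probability density on $\mathsf I\times\mathbb R^p$. We write $\pi(i)$ and $\pi(\mathrm dx)$ for its marginals, $\pi_i$ for the law of $x$ given $i$, and $\pi(i|x)$ for the law of $i$ given $x$. The lazy Gibbs kernel

$$Kh(x)=\tfrac12h(x)+\tfrac12\sum_i\pi(i|x)\,\pi_i(h)$$

is self-adjoint on $L^2(\pi)$, with spectrum in $[0,1]$. Its Dirichlet form is

$$
\mathcal E(h,h)=\langle h,h-Kh\rangle_\pi=\tfrac12\sum_i\pi(i)\,\mathsf{Var}_{\pi_i}(h). \tag{2.1}
$$

As in [1], $\|\cdot\|_{\rm tv}$ is the $L^1$ distance, with values in $[0,2]$. The next lemma is a variant of Lemmas 1 and 2 of [1]. See [2, 15] for the connection with weak Poincaré inequalities.

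**Lemma 1.** *Let $\mathsf I_0\subseteq\mathsf I$, $i_\star\in\mathsf I$ and $C\ge0$ be such that, for all bounded $h$,*

$$\sum_{i\in\mathsf I_0}\pi(i)\big(\pi_i(h)-\pi_{i_\star}(h)\big)^2\le C\,\mathcal E(h,h).$$

*Then for all $i\in\mathsf I$ and $N\ge0$,*

$$\|\pi_iK^N-\pi\|_{\rm tv}^2\le\frac{e^{-N/(C+2)}}{\pi(i)}+\frac{\pi(\mathsf I\setminus\mathsf I_0)}{\pi(i)^2}.$$

*Proof.* See Section 5.1. ∎

## 3. A comparison inequality for mixtures

To verify the hypothesis of Lemma 1 we compare $\mathcal E$ with a quadratic form on a graph. Define

$$a_{ij}(x)=\min\Big(1,\frac{\pi(j,x)}{\pi(i,x)}\Big),\qquad \mathsf O_{ij}=\int\min\big(\pi(i,x),\pi(j,x)\big)\,\mathrm dx=\pi(i)\,\pi_i(a_{ij}).$$

**Theorem 2.** *Consider a graph on a subset of $\mathsf I$. Suppose that for every vertex $i$ and all real numbers $t_j$,*

$$
\mathsf{Var}_{\pi_i}\Big(\sum_{j\sim i}t_ja_{ij}\Big)\le\kappa\sum_{j\sim i}t_j^2\,\mathsf{Var}_{\pi_i}(a_{ij}). \tag{3.1}
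$$

*Then for all bounded $h$,*

$$\sum_{\text{edges }\{i,j\}}\mathsf O_{ij}\big(\pi_i(h)-\pi_j(h)\big)^2\le4\kappa\,\mathcal E(h,h).$$

*Proof.* See Section 5.2. ∎

Linking components through their overlaps is an idea of Madras and Randall [13], developed further in [1, 6, 15]. The point of Theorem 2 is the constant $\kappa$. By the Cauchy–Schwarz inequality, (3.1) always holds with $\kappa$ equal to the maximal degree. In variable selection the degree can be $p$. However, $\pi_i$ is then Gaussian and the functions $a_{ij}$ depend on distinct coordinates, and this will give a bounded $\kappa$.

## 4. Analysis of the Gibbs sampler

Let $z\in\mathbb R^n$ be the response and $X\in\mathbb R^{n\times p}$ the design. A model is a set $\delta\subseteq\{1,\dots,p\}$. We write $X_\delta$ for the corresponding columns, and $\delta+j$ or $\delta-j$ for the addition or removal of an index.

Under the prior, each index belongs to $\delta$ independently with probability $\mathsf q$, and $\theta|\delta\sim\mathbf N(0,D_\delta)$. The matrix $D_\delta$ is diagonal, with entries $1/\rho$ on $\delta$ and $\gamma$ elsewhere. The posterior density, whose dependence on $z$ we suppress, is

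$$\Pi(\delta,\theta)\propto\Big(\frac{\mathsf q}{1-\mathsf q}\Big)^{|\delta|}\frac{e^{-\theta'D_\delta^{-1}\theta/2}}{\sqrt{\det D_\delta}}\;e^{-\|z-X\theta\|_2^2/(2\sigma^2)}.$$

Its marginals are also denoted by $\Pi$. We analyze the same algorithm as [1].

**Algorithm 1.** Choose a model $\delta^{(\mathsf i)}$ and draw $\theta$ from $\nu_0=\Pi(\cdot|\delta^{(\mathsf i)})$. At each iteration, keep $\theta$ with probability $1/2$. Otherwise draw $\delta\sim\Pi(\cdot|\theta)$, which is a product of Bernoulli laws, and then draw a new $\theta\sim\Pi(\cdot|\delta)$, which is Gaussian.

The kernel $K$ of the $\theta$-chain is the one of Section 2.

**H1.** *We have $z=X\theta_\star+\sigma\xi$, with $\xi\sim\mathbf N(0,I_n)$ and $\sigma$ known. The design is fixed, with $p\ge2$ and $\|X_j\|_2^2=n$ for all $j$. The prior satisfies $\mathsf q/(1-\mathsf q)=p^{-(u+1)}$ with $u>0$, and $0<\gamma<1/(2\rho)$.*

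Set $\mu_\star=X\theta_\star/\sigma$ and

$$L_\delta=I_n+\frac{XD_\delta X'}{\sigma^2},\qquad\tau=\frac{1/\rho-\gamma}{\sigma^2},\qquad\ell=\log\big(p^{u+1}\sqrt{1+\tau n}\big).$$

The number $\ell$ is the largest penalty that the posterior charges for one more variable. It is of order $\log p$ when $\tau n$ is at most polynomial in $p$. The time scale of the sampler will be $1/r$, where

$$w=\frac{\sqrt{\gamma\rho}}{p^{u+1}},\qquad\alpha=\gamma\Big(\rho+\frac n{\sigma^2}\Big),\qquad r=w\max\Big\{1,\ \tfrac12\sqrt{\min\big(\log(1/w),\,1/\alpha\big)}\Big\}.$$

**H2.** *There are $\varrho\in(0,1]$ and $s_0\in\{1,\dots,p\}$ such that $v'X'L_\emptyset^{-1}Xv\ge\varrho n\|v\|_2^2$ whenever $\|v\|_0\le s_0$.*

**Remark 3.** H1 is the assumption of the same name in [1], and H2 is only the case $\delta=\emptyset$ of the assumption H2 there. If $\gamma\le c\sigma^2/\lambda_{\max}(X'X)$, then $I_n\preceq L_\emptyset\preceq(1+c)I_n$, and H2 is an ordinary sparse eigenvalue condition.

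Consider a design with independent standard Gaussian entries and rescaled columns. By the restricted isometry property [3], H2 then holds with high probability for any fixed $\varrho<1$ and $s_0\le cn/\log p$, provided $c=c(\varrho)$ is small.

The last assumption names the set $S$ of detectable variables. For $F$ disjoint from $S$, let $A_F=L_S^{-1}-L_{S\cup F}^{-1}$. This matrix satisfies $0\preceq A_F\preceq I_n$ and has rank at most $|F|$.

**H3.** *There are a non-random model $S$ of size $s\le s_0$, and numbers $0<\varepsilon\le\min(u,1)$ and $\mathsf b,\mathsf B\ge0$, such that:*

1. *$(1+\mathsf b)^2\log p\le(1-\varepsilon)\varrho\,\ell$;*
2. *$|\tau X_j'L_S^{-1}X\theta_\star|\ge10\,\sigma\varrho^{-1}\sqrt{\ell/(\varepsilon n)}$ for all $j\in S$;*
3. *$\|A_F^{1/2}\mu_\star\|_2\le\mathsf b\sqrt{2|F|\log p}+\sqrt{\mathsf B}$ for all $F$ disjoint from $S$ with $|F|\le s_0-s$.*

**Remark 4.** With $\mathsf b=0$, part 1 holds for some $\varepsilon$ as soon as $(1+u)\varrho>1$. For any $u$ and $\varrho$ it can also be met by making the slab variance polynomially large.

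Part 2 is a minimum signal condition on the noiseless ridge estimate in the model $S$. It is void if $S=\emptyset$.

Part 3 only defines a number $\mathsf B$, which measures the signal left unexplained by $S$. Thus no $\theta_\star$ is excluded. By (5.5) below, one can take $\mathsf B=0$ if $|X_j'L_S^{-1}\mu_\star|\le\mathsf b\sqrt{2\varrho n\log p}$ for all $j\notin S$, however many small coefficients there are.

Given $\delta^{(\mathsf i)}$, let $\mathsf{FP}=|\delta^{(\mathsf i)}\setminus S|$. Let $\theta_\star^{(\mathsf i)}$ equal $\theta_\star$ on $S\cap\delta^{(\mathsf i)}$ and zero elsewhere. For $\zeta_0\in(0,1)$ define

$$\mathsf V=\frac{\|X(\theta_\star-\theta^{(\mathsf i)}_\star)\|_2^2}{\sigma^2}+2\rho\|\theta_\star^{(\mathsf i)}\|_2^2,\qquad\mathsf W=(8s+\mathsf{FP})\,\ell+\frac{5\mathsf V}\varepsilon+\log\frac8{\zeta_0^2}.$$

We can now state the main theorem.

**Theorem 5.** *Assume H1–H3 and $p\ge p_0(\varepsilon,\varrho)$. There is an event $\Omega$ of probability at least $1-p^{-\varepsilon/10}$ on which the following holds, simultaneously for all $\delta^{(\mathsf i)}$ and $\zeta_0\in(0,1)$ such that*

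$$
6\,\mathsf W\le u\,(s_0-s)\log p\qquad\text{or}\qquad s_0=p. \tag{4.1}
$$

*We have $\|\nu_0K^N-\Pi\|_{\rm tv}\le\zeta_0$ for all*

$$
N\ \ge\ \frac{58}{\varrho}\,\exp\Big(\frac{175\,\mathsf B}{\varepsilon^2\varrho}\Big)\,\frac{\mathsf W}r. \tag{4.2}
$$

*If in addition $\mathsf B\le\varepsilon^2\varrho\ell/20$, then $\Pi(S)\ge1/2$.*

*Proof.* See Section 5.4. ∎

The numerical constants are not optimized. For sparse signals above the detection threshold, the exponential factor is bounded.

**Corollary 6.** *Assume H1, H2 and $(1+u)\varrho>1$. Put $\varepsilon=1-1/((1+u)\varrho)$ and let $p\ge p_0(\varepsilon,\varrho)$. Let $S$ be the support of $\theta_\star$, with $|S|\le s_0$. Suppose that*

$$\sigma\rho\|\theta_\star\|_2\le\sqrt n,\qquad\min_{j\in S}|\theta_{\star,j}|\ge\frac{12\sigma}\varrho\sqrt{\frac\ell{\varepsilon n}}.$$

*Then H3 holds with $\mathsf b=0$ and $\mathsf B=4/\varrho$. Hence, on $\Omega$ and under (4.1), accuracy $\zeta_0$ is reached after $A\mathsf W/r\le A\mathsf W\,p^{u+1}/\sqrt{\gamma\rho}$ iterations, where $A$ depends only on $u$ and $\varrho$.*

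*Proof.* See Section 5.5. ∎

Our tools also improve (1.1) under its own hypotheses. For a model $S$, let $\mathcal D_k=\{\delta\supseteq S:|\delta\setminus S|\le k\}$. The hypotheses of Theorem 6 of [1] imply, with $S$ the model called $\tilde\delta_\star$ there,

$$
\delta^{(\mathsf i)}\supseteq S,\quad\Pi(S)\ge\tfrac12,\quad\Pi(\mathcal D_k)\ge1-4p^{-u(k+1)/2},\quad p^{u(k+1)/2}\ge320\,\zeta_0^{-2}e^{2\ell\,\mathsf{FP}}. \tag{4.3}
$$

**Proposition 7.** *Assume H1 and (4.3). Then $\|\nu_0K^N-\Pi\|_{\rm tv}\le\zeta_0$ for $N\ge\frac u2(k+1)(C+2)\log p$, with either of the following values of $C$.*

1. *With no further assumption, $C=32\,(\gamma\rho)^{-1/2}\,p^{k(u+1)}(1+\tau n)^{(k-1)/2}$.*
2. *Under the assumptions of Theorem 5, on $\Omega$, if $s+k\le s_0$ and $\mathsf B\le\varepsilon^2\varrho\ell/20$,*

$$C=34\,\varrho^{-3/2}e^{5\mathsf B/(\varepsilon\varrho)}\,\frac{p^t}{\sqrt\alpha},\qquad\text{where}\quad t=\frac{(1+\mathsf b)^2}{(1-\varepsilon/2)\varrho}.$$

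*Proof.* See Section 5.6. ∎

### 4.1. Discussion

Part 1 of Proposition 7 replaces the first power of $p$ in (1.1) by a factor of order $(k+1)\log p$, without using H2. So the sparsity, the coherence and the size of the signal never need to appear in the exponent. Theorem 5 removes $k$ from the exponent as well, and it proves the posterior contraction that it uses. Because $\Omega$ does not depend on $\delta^{(\mathsf i)}$, the initial model may be chosen from the data.

False negatives are compatible with polynomial mixing. Take the Gaussian design of Remark 3, the setting of Corollary 6, $\ell\asymp\log p$, a fixed $\zeta_0$ and any $u>0$. The empty initial model satisfies (4.1) when $n\gtrsim s\log p$ and the signal-to-noise ratio $\|X\theta_\star\|_2^2/(n\sigma^2)$ is below a constant. For $u\ge1$ that constant can be taken proportional to $u$. This does not conflict with the simulations of [1], which were stopped after $20000$ iterations while $1/w>p^2\ge250000$.

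Three limitations remain. Condition (4.1) excludes the empty start when the signal is very large. The upper bound and the lower bound below differ by the factor $\mathsf W$. Finally, we show that the threshold $(1+u)\varrho=1$ is sharp for responses satisfying the inequalities that define $\Omega$, but we do not know whether it is sharp for typical noise.

### 4.2. Lower bounds

The first lower bound holds for every design and every response.

**Proposition 8.** *Assume H1, let $j\notin\delta^{(\mathsf i)}$, and suppose that*

$$
4\alpha\log\Big(\frac1w\Big)\Big(\ell+\log\frac1{w\,\Pi(\delta^{(\mathsf i)})}\Big)\le1. \tag{4.4}
$$

*Then $\|\nu_0K^N-\Pi\|_{\rm tv}\ge2\,\Pi(j\in\delta)-44(N+1)r$ for all $N$.*

*Proof.* See Section 5.7. ∎

The proof of Theorem 5 gives $\Pi(\delta^{(\mathsf i)})\ge e^{-\mathsf W}$. So if $\ell\asymp\log(1/w)\asymp\log p$, $\gamma\le\sigma^2/p$ and $\rho\le n/\sigma^2$, then (4.4) holds once $p\gtrsim n(\mathsf W+\log p)\log p$. In the setting of Corollary 6, for large $p$ and under (4.1) and (4.4), every start with a false negative needs between $1/(88r)-1$ and $A\mathsf W/r$ iterations to reach accuracy $1/2$.

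The second lower bound is an example. Fix $u>0$, $0<\varrho<\varrho_0<1$ and $1<a<1/\varrho_0$. Let $n=p\to\infty$, $\sigma=1$, $\rho=p/\log p$ and $\gamma=p^{-2}$. Let $U=\{1,\dots,m\}$, with $m\to\infty$ and $m=p^{o(1)}$.

Choose $X$ so that $X'X/n$ has unit diagonal, entries $-(1-\varrho_0)/(m-1)$ between distinct elements of $U$, and zeros elsewhere. Let $P_U$ be the orthogonal projector on the span of $X_U$, and let $\theta^\circ=\sqrt{2a(1+u)\log(p)/n}\;\mathbf 1_U$.

**Proposition 9.** *For large $p$ this design satisfies H2 with $s_0=p$, and the following holds with a constant $c>0$.*

1. *If $\|P_U(z-X\theta^\circ)\|_2\le2\sqrt m$ and $\delta^{(\mathsf i)}=U$, then $\|\nu_0K^N-\Pi\|_{\rm tv}\ge1$ for all $N\le p^{cm}$.*
2. *Suppose that $a\varrho_0(1+u)<1$, $\theta_\star=0$ and $S=\emptyset$, and fix $\zeta_0$ and $\varepsilon$. Then $z=X\theta^\circ$ and $\delta^{(\mathsf i)}=U$ satisfy all the hypotheses of Theorem 6 of [1], with $k=O(m)$. This response also satisfies the inequalities (5.7) that define $\Omega$.*

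*Proof.* See Section 5.8. ∎

If $(1+u)\varrho>1$, take $\theta_\star=\theta^\circ$. Part 1 then applies with probability tending to one, and H3 holds with $S=\emptyset$, $\mathsf b=0$ and $\mathsf B=\|X\theta^\circ\|_2^2=O(m\log p)$. So the exponential dependence on $\mathsf B$ in (4.2) is necessary.

If $(1+u)\varrho<1$, one can choose $a$ and $\varrho_0$ as in part 2. So under the hypotheses of [1] alone, an exponent linear in $\mathsf{FP}$, as in part 1 of Proposition 7, is the best possible.

## 5. Proofs

### 5.1. Proof of Lemma 1

The law of total variance, (2.1) and the hypothesis give

$$\mathsf{Var}_\pi(h)\le2\mathcal E(h,h)+\sum_{j\in\mathsf I}\pi(j)\big(\pi_j(h)-\pi_{i_\star}(h)\big)^2\le(C+2)\,\mathcal E(h,h)+\pi(\mathsf I\setminus\mathsf I_0)(\sup h-\inf h)^2.$$

The density $h_0=\mathrm d\pi_i/\mathrm d\pi$ takes values in $[0,1/\pi(i)]$. So does $h_N=K^Nh_0$, which is the density of $\pi_iK^N$. Let $v_N=\mathsf{Var}_\pi(h_N)$, so that $v_0\le1/\pi(i)$. Since $K^2\preceq K$,

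$$v_{N+1}\le v_N-\mathcal E(h_N,h_N)\le\Big(1-\frac1{C+2}\Big)v_N+\frac1{C+2}\cdot\frac{\pi(\mathsf I\setminus\mathsf I_0)}{\pi(i)^2}.$$

Iterate, and use $\|\pi_iK^N-\pi\|_{\rm tv}^2\le v_N$. ∎

### 5.2. Proof of Theorem 2

For an edge $\{i,j\}$ let $h_{ij}=\mathsf O_{ij}^{-1}\int h(x)\min(\pi(i,x),\pi(j,x))\,\mathrm dx$, which is symmetric in $i$ and $j$. Fix $i$, and put

$$t_j=h_{ij}-\pi_i(h),\qquad\Sigma_i=\sum_{j\sim i}\pi_i(a_{ij})\,t_j^2.$$

We have $\mathsf{Cov}_{\pi_i}(h,a_{ij})=\pi_i(a_{ij})t_j$. Also $\mathsf{Var}_{\pi_i}(a_{ij})\le\pi_i(a_{ij})$, because $0\le a_{ij}\le1$. By the Cauchy–Schwarz inequality and (3.1),

$$\Sigma_i=\mathsf{Cov}_{\pi_i}\Big(h,\sum_{j\sim i}t_ja_{ij}\Big)\le\sqrt{\mathsf{Var}_{\pi_i}(h)\,\kappa\,\Sigma_i}.$$

Hence $\Sigma_i\le\kappa\mathsf{Var}_{\pi_i}(h)$. Next,

$$(\pi_i(h)-\pi_j(h))^2\le2(h_{ij}-\pi_i(h))^2+2(h_{ij}-\pi_j(h))^2.$$

Multiplying by $\mathsf O_{ij}$ and summing over the edges gives at most $2\sum_i\pi(i)\Sigma_i\le4\kappa\,\mathcal E(h,h)$. ∎

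### 5.3. Preliminaries for the proof of Theorem 5

Put $y=z/\sigma$ and $\bar n=n+1/\tau$. By H1, $1/\tau\le2\sigma^2\rho$. Integrating out $\theta$ gives $\Pi(\delta)\propto e^{-R(\delta)-Q(\delta)}$, with

$$R(\delta)=(u+1)|\delta|\log p+\tfrac12\log\det L_\delta,\qquad Q(\delta)=\tfrac12y'L_\delta^{-1}y.$$

Since $L_\delta=L_\emptyset+\tau X_\delta X_\delta'$, the function $Q$ is non-increasing under inclusion. Consider the quadratic function

$$J(\beta)=\tfrac12(y-X\beta)'L_\emptyset^{-1}(y-X\beta)+\frac{\|\beta\|_2^2}{2\tau},\qquad\text{with Hessian}\quad G=\frac{I_p}\tau+X'L_\emptyset^{-1}X.$$

We have $G_{jj}\le\bar n$. Under H2, the principal submatrices satisfy $G_\delta\succeq\varrho\bar nI$ for $|\delta|\le s_0$.

Let $\beta^\delta$ equal $\tau X_\delta'L_\delta^{-1}y$ on $\delta$ and zero elsewhere. Then $y-X\beta^\delta=L_\emptyset L_\delta^{-1}y$. It follows that $J(\beta^\delta)=Q(\delta)$, and that $\partial_jJ(\beta^\delta)$ is $0$ for $j\in\delta$ and $-X_j'L_\delta^{-1}y$ for $j\notin\delta$. In particular, with $\|v\|_G^2=v'Gv$,

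$$
J(\beta)=Q(\delta)+\tfrac12\|\beta-\beta^\delta\|_G^2\qquad\text{for all }\beta\text{ supported on }\delta. \tag{5.1}
$$

The bounds on $Q$ in the next lemma are ridge versions of inequalities familiar from greedy selection [5, 17].

**Lemma 10.** *Under H1,*

$$
(u+1)\log p\le R(\delta+j)-R(\delta)\le\ell,\qquad Q(\delta)-Q(\delta+j)\ge\frac{(X_j'L_\delta^{-1}y)^2}{2\bar n}\qquad(j\notin\delta), \tag{5.2}
$$

$$
Q(\delta-j)-Q(\delta)\le\tfrac12\bar n\,(\beta_j^\delta)^2\qquad(j\in\delta). \tag{5.3}
$$

*If H2 also holds, then*

$$
R(\delta)-R(\delta-j)\ge\ell+\tfrac12\log\varrho\qquad(j\in\delta,\ |\delta|\le s_0), \tag{5.4}
$$

$$
Q(\delta)-Q(\delta\cup M)\le\sum_{j\in M}\frac{(X_j'L_\delta^{-1}y)^2}{2\varrho\bar n}\qquad(M\cap\delta=\emptyset,\ |\delta\cup M|\le s_0). \tag{5.5}
$$

*Proof.* We have $\det L_{\delta+j}/\det L_\delta=1+\tau X_j'L_\delta^{-1}X_j\in[1,1+\tau n]$, which gives the first part of (5.2). For the second part, minimize $J$ along the $j$-th coordinate, starting from $\beta^\delta$. For (5.3), apply (5.1) to $\beta^\delta$ with its $j$-th coordinate set to zero.

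Since $\det L_\delta=\det L_\emptyset\,\det(\tau G_\delta)$, we have $\det L_\delta/\det L_{\delta-j}=\tau/(G_\delta^{-1})_{jj}\ge\varrho(1+\tau n)$. This is (5.4). Finally, the left side of (5.5) equals $\frac12d'G_{\delta\cup M}^{-1}d$, where $d$ is the restriction of $\nabla J(\beta^\delta)$ to $\delta\cup M$. ∎

For a family $\mathcal D$ of models and a function $f$ on $\mathcal D$, set

$$\Gamma(\delta)=\sum_{j\notin\delta:\ \delta+j\in\mathcal D}\big(f(\delta+j)-f(\delta)\big)^2,\qquad\mathcal G(f)=\sum_{\delta\in\mathcal D}\Pi(\delta)\Gamma(\delta).$$

**Lemma 11.** *Under H1, $\mathsf O_{\delta,\delta+j}\ge r\,\Pi(\delta)$ for all $j\notin\delta$. In particular $r\le1$. Suppose also that H2 holds and that all models in $\mathcal D$ have size at most $s_0$. Then for bounded $h$, the function $f(\delta)=\Pi(h|\delta)$ satisfies $\mathcal G(f)\le8\,\mathcal E(h,h)/(\varrho r)$.*

*Proof.* With $\lambda=1/\gamma-\rho>0$,

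$$
\frac{\Pi(\delta+j,\theta)}{\Pi(\delta,\theta)}=we^{\lambda\theta_j^2/2}. \tag{5.6}
$$

So $\mathsf O_{\delta,\delta+j}/\Pi(\delta)$ is the mean of $\min(1,we^{\lambda\theta_j^2/2})$ under $\Pi(\cdot|\delta)$, and it is at least $w$.

The precision matrix of $\Pi(\cdot|\delta)$ is $D_\delta^{-1}+X'X/\sigma^2$. Hence the variance $v$ of $\theta_j$ lies between $(1/\gamma+n/\sigma^2)^{-1}$ and $\gamma$, and $1/v-\lambda\le\alpha/\gamma$. The integrand is non-decreasing in $|\theta_j|$, so its mean is smallest when $\theta_j$ is centered. Let $x_0^2=\min(\log(1/w),1/\alpha)$. Integrating only over $\theta_j^2\le\gamma x_0^2$ gives the lower bound

$$w\int_{-x_0}^{x_0}e^{-\alpha x^2/2}\frac{\mathrm dx}{\sqrt{2\pi}}\ \ge\ wx_0\int_{-1}^1e^{-x^2/2}\frac{\mathrm dx}{\sqrt{2\pi}}\ \ge\ \frac{wx_0}2.$$

This proves the first claim.

We now bound the correlation matrix of $\Pi(\cdot|\delta)$ for $|\delta|\le s_0$. From $L_\emptyset\succeq I_n+\gamma X_jX_j'/\sigma^2$ and H2 we get $1+\gamma n/\sigma^2\le1/\varrho$. The coordinates outside $\delta$ therefore have variances at least $\varrho\gamma$, and their covariance matrix is at most $\gamma I$.

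The coordinates in $\delta$ have variances at least $(\rho+n/\sigma^2)^{-1}$. Their marginal precision matrix is

$$\rho I+\sigma^{-2}X_\delta'\big(I_n+\gamma\sigma^{-2}X_{\delta^c}X_{\delta^c}'\big)^{-1}X_\delta\ \succeq\ \rho I+\sigma^{-2}X_\delta'L_\emptyset^{-1}X_\delta\ \succeq\ \varrho\,(\rho+n/\sigma^2)I.$$

So both diagonal blocks of the correlation matrix have norm at most $1/\varrho$, and the whole matrix has norm at most $2/\varrho$.

By (5.6), $a_{\delta,\delta\pm j}$ depends on $\theta_j$ only. Lemma 12 in the appendix then gives (3.1) with $\kappa=2/\varrho$, for the graph of single additions and removals in $\mathcal D$. Apply Theorem 2. ∎

### 5.4. Proof of Theorem 5

Set $\eta=\varepsilon/8$. Throughout, $F$ denotes a set disjoint from $S$, and

$$\chi_F=\tfrac12\xi'A_F\xi,\qquad g(F)=Q(S)-Q(S\cup F)=\tfrac12\|A_F^{1/2}(\xi+\mu_\star)\|_2^2,\qquad\tilde g(F)=\frac{g(F)}{(1-\eta)\varrho}.$$

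We take $p_0$ so large that $\varrho^{-1/2}p^{-\varepsilon/4}\le1/8$. This implies $p\ge8$, $\ell\ge1$ and $p^{-u/2}\le1/2$.

**Step 1: the event $\Omega$.** Let $\Omega$ be the event on which

$$
\begin{gathered}
\sum_{|F|=m}e^{(1-\eta)\chi_F}\le p^{(1+\eta)m}\quad\text{for all }m\ge1,\\
\max_{j\in S}|\tau X_j'L_S^{-1}\xi|\le2\sqrt{\frac{\log p}{\varrho n}},\qquad\xi'(L_\emptyset^{-1}-L_S^{-1})\xi\le6s\log p.
\end{gathered} \tag{5.7}
$$

If $0\preceq A\preceq I_n$ has rank at most $m$, then $\mathbb Ee^{x\xi'A\xi/2}\le(1-x)^{-m/2}$ for $0<x<1$. By Markov's inequality, the first condition fails with probability at most $\sum_{m\ge1}(\eta^{-1/2}p^{-\eta})^m/m!$. Taking $x=1/2$, the third fails with probability at most $1/p$.

The vector $\tau X_S'L_S^{-1}\xi=G_S^{-1}X_S'L_\emptyset^{-1}\xi$ has covariance at most $G_S^{-1}\preceq I/(\varrho n)$. So the second condition fails with probability at most $2/p$. For large $p_0$ the three probabilities add up to at most $p^{-\varepsilon/10}$.

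From now on we work on $\Omega$. By H3(2) and (5.7),

$$
\tfrac12\bar n\,(\beta_j^S)^2\ge\frac{32\,\ell}{\varepsilon\varrho^2}=\frac{4\ell}{\eta\varrho^2}\qquad(j\in S). \tag{5.8}
$$

**Step 2: the gain from false positives.** For nonnegative numbers and $q\ge1$ we have $\sum a_i^q\le(\sum a_i)^q$. So (5.7) implies

$$
\sum_{|F|=m}e^{x\chi_F}\le p^{xm/(1-\eta)^2}\qquad(x\ge1). \tag{5.9}
$$

For $|F|=m\le s_0-s$, H3(3) and the Cauchy–Schwarz inequality give

$$g(F)\le\Big(\sqrt{\chi_F}+\mathsf b\sqrt{m\log p}+\sqrt{\mathsf B/2}\Big)^2\le\frac{1+\mathsf b}{1-\eta}\big(\chi_F+\mathsf b\,m\log p\big)+\frac{\mathsf B}{2\eta}.$$

Let $B_1=5\mathsf B/(\varepsilon\varrho)$, and let $t$ be as in Proposition 7. Apply (5.9) with $x=(1+\mathsf b)/((1-\eta)^2\varrho)$, and use $(1-\eta)^4\ge1-\varepsilon/2$. This yields

$$
\sum_{|F|=m}e^{\tilde g(F)}\le p^{tm}e^{B_1}\qquad(m\le s_0-s). \tag{5.10}
$$

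By H3(1), $t\log p\le(1-\varepsilon/2)\ell$.

**Step 3: two kinds of models.** For a model $\delta$, write $M=S\setminus\delta$, $F=\delta\setminus S$ and $m=|F|$. By (5.2) and $Q(\delta)\ge Q(S\cup F)$, every model satisfies

$$
\Pi(\delta)\le\Pi(S)\,e^{\ell|M|}\,p^{-(u+1)m}\,e^{g(F)}. \tag{5.11}
$$

Let $\mathcal D=\{\delta:|\delta\cup S|\le s_0\}$. Following the idea of [16], we separate models that should gain a variable from those that should lose one. A model $\delta\in\mathcal D$ is *of the first kind* if $Q(\delta)-Q(\delta+j)>3\ell$ for some $j\in M$. For that $j$, (5.2) gives

$$
\Pi(\delta)\le p^{-2}\,\Pi(\delta+j). \tag{5.12}
$$

The other models of $\mathcal D\setminus\{S\}$ are *of the second kind*. For such a model, (5.2) and (5.5) give

$$g_+:=Q(\delta)-Q(\delta\cup S)\le3\ell|M|/\varrho.$$

By (5.1), the vectors $\beta^\delta$ and $\beta^S$ are at $G$-distance $\sqrt{2g_+}$ and $\sqrt{2g(F)}$ from $\beta^{\delta\cup S}$. Their difference is supported on $\delta\cup S$. It equals $\beta^\delta$ on $F$ and $-\beta^S$ on $M$. Therefore

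$$\frac{\varrho\bar n}2\Big(\sum_{j\in F}(\beta_j^\delta)^2+\sum_{j\in M}(\beta_j^S)^2\Big)\le\Big(\sqrt{g_+}+\sqrt{g(F)}\Big)^2\le\frac{3\ell|M|}{\eta\varrho}+\frac{g(F)}{1-\eta}.$$

Divide by $\varrho$, and use (5.3), (5.8) and $1/(\eta\varrho^2)\ge3/\varrho$. We obtain

$$
\sum_{j\in F}\big(Q(\delta-j)-Q(\delta)\big)+\frac{3\ell|M|}\varrho\le\tilde g(F). \tag{5.13}
$$

In particular $m\ge1$, since $F=\emptyset$ would force $M=\emptyset$. Averaging over $j\in F$ and using (5.4), we get

$$\Pi(\delta)\le\varrho^{-1/2}e^{-\ell}\,e^{\tilde g(F)/m}\prod_{j\in F}\Pi(\delta-j)^{1/m}.$$

Let $\mathcal D(M,m)$ be the set of models in $\mathcal D$ with given $M$ and $m$, and let $\varphi\ge0$ be any function on $\mathcal D$. Bound a minimum by a geometric mean, and apply Lemma 13 in the appendix with $\psi=e^{\tilde g}$ and $\phi=\Pi\varphi$. With (5.10) this gives

$$
\sum_{\substack{\delta\in\mathcal D(M,m)\\ \text{second kind}}}\Pi(\delta)\min_{j\in F}\varphi(\delta-j)\ \le\ \Lambda_m\sum_{\vartheta\in\mathcal D(M,m-1)}\Pi(\vartheta)\varphi(\vartheta),\qquad\Lambda_m=\frac{p^t\,e^{-\ell+B_1/m}}{\sqrt\varrho}. \tag{5.14}
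$$

For $m\ge m_0:=4B_1/(\varepsilon\ell)$ we have $\Lambda_m\le\varrho^{-1/2}e^{-\varepsilon\ell/4}\le1/8$.

**Step 4: a Poincaré inequality on $\mathcal D$.** Let $f$ be a function on $\mathcal D$ with $f(S)=0$. Write $\|f\|^2=\sum_{\delta\in\mathcal D}\Pi(\delta)f(\delta)^2$ and $B_2=5B_1/\varepsilon$. We claim that

$$
\|f\|^2\le7e^{7B_2}\,\mathcal G(f). \tag{5.15}
$$

We split the sum $\|f\|^2$ into three parts.

*(a) Models of the first kind.* By (5.12),

$$\Pi(\delta)f(\delta)^2\le2\Pi(\delta)\Gamma(\delta)+2p^{-2}\,\Pi(\delta+j)f(\delta+j)^2.$$

Each model of $\mathcal D$ occurs as $\delta+j$ at most $p$ times. So this part is at most $2\mathcal G(f)+\frac14\|f\|^2$.

*(b) Models of the second kind with $m\ge m_0$.* Let $\varphi=2f^2+2\Gamma$. Then $f(\delta)^2\le\varphi(\delta-j)$ for every $j\in F$. Summing (5.14) over $M$ and $m$ shows that this part is at most $\frac14\|f\|^2+\frac14\mathcal G(f)$.

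*(c) Models of the second kind with $m<m_0$.* By (5.10), $\tilde g(F)\le m\ell+B_1\le B_2$. Together with (5.13), this shows that each of $m\ell$, $|M|\ell$, $g_+$ and $g(F)$ is at most $B_2$. Hence $1\le|M|+m\le2B_2/\ell$, and there are at most $p^{2B_2/\ell}\le e^{2B_2}$ such models. By (5.11), each has $\Pi(\delta)\le e^{2B_2}\Pi(S)$.

Join $\delta$ to $S$ by first adding the elements of $M$ and then removing those of $F$. This path stays in $\mathcal D$ and has at most $2B_2$ edges. Every model $\vartheta$ on it satisfies $R(\vartheta)\le R(S)+m\ell$ and $Q(\vartheta)\le Q(S)+g_+$. Hence $\Pi(\vartheta)\ge e^{-2B_2}\Pi(S)$. The Cauchy–Schwarz inequality along the path gives

$$f(\delta)^2\le2B_2\,e^{2B_2}\,\mathcal G(f)/\Pi(S).$$

So this part is at most $2B_2e^{6B_2}\mathcal G(f)\le e^{7B_2}\mathcal G(f)$.

Adding the three parts gives $\frac12\|f\|^2\le(\frac94+e^{7B_2})\mathcal G(f)$, which proves (5.15).

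Now take $f(\delta)=\Pi(h|\delta)-\Pi(h|S)$ and use Lemma 11. The hypothesis of Lemma 1 holds with $\mathsf I_0=\mathcal D$, $i_\star=S$ and $C=56e^{7B_2}/(\varrho r)$. Since $7B_2=175\mathsf B/(\varepsilon^2\varrho)$ and $r\le1$, condition (4.2) implies $N\ge(C+2)\mathsf W$.

**Step 5: the initial model and the mass outside $\mathcal D$.** Let $S_1=S\cap\delta^{(\mathsf i)}$. Apply (5.1) with $y$ replaced by $\mu_\star$, $\delta=S_1$ and $\beta=\theta_\star^{(\mathsf i)}/\sigma$. This gives $\mu_\star'L_{S_1}^{-1}\mu_\star\le\mathsf V$.

Since $A_F\preceq L_{S_1}^{-1}$, we get $g(F)\le\chi_F/(1-\eta)+4\mathsf V/\varepsilon$ for sets $F$ of every size. Also $(1-\eta)^{-3}\le1+\varepsilon/2\le1+u/2$. Sum (5.11) over $M$ and $F$, using (5.9) and $(1+e^\ell)^s\le e^{2s\ell}$. For all $m\ge0$,

$$\Pi\big(|\delta\setminus S|=m\big)\le\Pi(S)\,e^{\mathsf W_1}p^{-um/2},\qquad\mathsf W_1=2s\ell+4\mathsf V/\varepsilon.$$

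Summing over $m$ gives $\Pi(S)\ge e^{-\mathsf W_1}/2$ and $\Pi(\mathcal D^c)\le e^{\mathsf W_1}p^{-u(s_0-s)/2}$. If $s_0=p$, then $\mathcal D^c$ is empty. In either case of (4.1), therefore, $\Pi(\mathcal D^c)\le e^{\mathsf W_1-3\mathsf W}$.

Next, $R(\delta^{(\mathsf i)})\le R(S)+\ell\,\mathsf{FP}$. By (5.7),

$$Q(\delta^{(\mathsf i)})-Q(S)\le\tfrac12y'(L_{S_1}^{-1}-L_S^{-1})y\le\mu_\star'L_{S_1}^{-1}\mu_\star+\xi'(L_\emptyset^{-1}-L_S^{-1})\xi\le\mathsf V+6s\ell.$$

Put $\mathsf W_0=\mathsf W-\log(8/\zeta_0^2)$, so that $\mathsf W_1\le\mathsf W_0$. The last bounds give $\Pi(\delta^{(\mathsf i)})\ge e^{-\mathsf W_0}/2$. By Lemma 1,

$$\|\nu_0K^N-\Pi\|_{\rm tv}^2\le2e^{\mathsf W_0-\mathsf W}+4e^{3\mathsf W_0-3\mathsf W}\le\zeta_0^2.$$

Finally, suppose that $\mathsf B\le\varepsilon^2\varrho\ell/20$, so that $m_0\le1$. The models of the first kind have mass at most $1/p$, by (5.12). Those of the second kind have mass at most $1/8$, by (5.14) with $\varphi=1$. Also $\Pi(\mathcal D^c)\le e^{-2\mathsf W}\le1/64$. Hence $\Pi(S)\ge1/2$. ∎

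### 5.5. Proof of Corollary 6

We have $\varepsilon\le u/(1+u)$, and H3(1) follows from $\ell\ge(1+u)\log p$.

Use Section 5.3 with $y=\mu_\star$, and put $\beta_\star=\theta_\star/\sigma$. Then $\nabla J(\beta_\star)=\beta_\star/\tau$. Moreover $J$ is $\varrho n$-strongly convex on the vectors supported on any given set of size at most $s_0$. Since $1/\tau\le2\sigma^2\rho$,

$$\sigma\|\beta^S-\beta_\star\|_2\le\frac{\|\theta_\star\|_2}{\tau\varrho n}\le\frac{2\sigma}{\varrho\sqrt n},\qquad\|A_F^{1/2}\mu_\star\|_2^2\le2\big(J(\beta_\star)-Q(S\cup F)\big)\le\frac{\|\beta_\star\|_2^2}{\tau^2\varrho n}\le\frac4\varrho.$$

The first inequality gives H3(2), and the second gives H3(3). ∎

### 5.6. Proof of Proposition 7

By (5.2) and the monotonicity of $Q$, every $\vartheta\supseteq S$ has $\Pi(\vartheta)\ge\frac12e^{-\ell|\vartheta\setminus S|}$. By (4.3), for the stated $N$ the two terms in Lemma 1 with $\mathsf I_0=\mathcal D_k$ are at most $\zeta_0^2/160$ and $\zeta_0^2/20$. It remains to justify the two values of $C$. Let $f(\delta)=\Pi(h|\delta)-\Pi(h|S)$.

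For part 1, join $S$ to $\delta\in\mathcal D_k$ by successive additions. Theorem 2 applies to this path with $\kappa=2$. By the first claim of Lemma 11 and the Cauchy–Schwarz inequality,

$$f(\delta)^2\le8\,\mathcal E(h,h)\sum_{l=0}^{k-1}\frac{2e^{l\ell}}w\le\frac{32\,e^{(k-1)\ell}}w\,\mathcal E(h,h).$$

For part 2, every model in $\mathcal D_k\setminus\{S\}$ is of the second kind with $M=\emptyset$, and $\Lambda_m\le\Lambda_1\le1/8$. Step 4(b), carried out in $\mathcal D_k$, gives $\|f\|^2\le2\Lambda_1(\|f\|^2+\mathcal G(f))$. With Lemma 11,

$$\|f\|^2\le3\Lambda_1\,\mathcal G(f)\le\frac{24\Lambda_1}{\varrho w}\,\mathcal E(h,h).$$

The stated value follows from $(we^\ell)^2=\gamma\rho(1+\tau n)\ge\alpha/2$. ∎

### 5.7. Proof of Proposition 8

Let $\delta_0=\delta^{(\mathsf i)}$, and let $\delta_1,\delta_2,\dots$ be the successive models drawn by Algorithm 1. They form a Markov chain with invariant law $\Pi$, so the law of each $\delta_l$ is at most $\Pi/\Pi(\delta^{(\mathsf i)})$.

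The first model drawn after iteration $N$ is one of $\delta_1,\dots,\delta_{N+1}$. Its law is the image of $\nu_0K^N$ under the kernel $\Pi(\cdot|\theta)$. Hence, for any family $\mathcal A$ that contains $\delta^{(\mathsf i)}$,

$$
\tfrac12\|\nu_0K^N-\Pi\|_{\rm tv}\ge\Pi(\mathcal A^c)-\sum_{l=0}^N\mathbb P(\delta_l\in\mathcal A,\ \delta_{l+1}\notin\mathcal A). \tag{5.16}
$$

Take $\mathcal A=\{\delta:j\notin\delta\}$, and write $\ell_0=\log(1/w)\ge1$. Call $\delta\in\mathcal A$ exceptional if $\Pi(\delta)<w\,\Pi(\delta^{(\mathsf i)})\,\Pi(\delta+j)$. The exceptional models have mass at most $w\Pi(\delta^{(\mathsf i)})$. So each $\delta_l$ is exceptional with probability at most $w$.

For any other $\delta\in\mathcal A$, (5.2) gives

$$Q(\delta)-Q(\delta+j)\le H:=\ell+\log\frac1{w\,\Pi(\delta^{(\mathsf i)})}.$$

Under $\Pi(\cdot|\delta)$, the coordinate $\theta_j$ has variance at most $\gamma$ and mean $\gamma X_j'L_\delta^{-1}y/\sigma$. By (5.2), $\gamma\bar n/\sigma^2\le2\alpha$ and (4.4), the square of this mean is at most $4\gamma\alpha H\le\gamma/\ell_0$.

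Thus $\lambda\theta_j^2\le(|Z|+\ell_0^{-1/2})^2$ for a standard normal variable $Z$. This is at most $Z^2+4$ when $Z^2\le2\ell_0$. By (5.6), the next model contains $j$ with probability at most

$$\mathbb E\min\big(1,we^{\lambda\theta_j^2/2}\big)\le2e^2w\sqrt{\ell_0/\pi}+\mathbb P(Z^2>2\ell_0)\le10\,w\sqrt{\ell_0}.$$

Each term of the sum in (5.16) is therefore at most $11w\sqrt{\ell_0}$. This is at most $22r$, because (4.4) implies $\alpha\ell_0\le1$. ∎

### 5.8. Proof of Proposition 9

The eigenvalues of $X'X/n$ lie in $[\varrho_0,2]$, and $\mathbf 1_U$ is an eigenvector for $\varrho_0$. So $I_n\preceq L_\emptyset\preceq(1+2/p)I_n$, and H2 holds with $s_0=p$ for large $p$.

*Part 1.* The columns in $U$ are orthogonal to the others. So the posterior factorizes, and the coordinates in $U$ evolve autonomously. Passing to a marginal does not increase total variation. We may therefore keep only these coordinates, and replace $z$ by $P_Uz$.

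Replacing $L_\emptyset$ by $I_n$ in $J$ changes each $Q(\delta)$ by at most $\|P_Uz\|_2^2/p=o(1)$. For $z=X\theta^\circ$ and $\delta\subseteq U$ of size $l$, minimizing the modified $J$ gives

$$
Q(\emptyset)-Q(\delta)=\frac{a\varrho_0^2(1+u)\,l\log p}{(\tau n)^{-1}+1-(1-\varrho_0)\frac{l-1}{m-1}}+o(1). \tag{5.17}
$$

Moving $z$ by at most $2\sqrt m$ changes the square root of the left side by at most $\sqrt{2m}$. Also $\tau n\sim\log p$, so $\ell=(1+u+o(1))\log p$. With (5.2) we obtain, uniformly in $\delta\subseteq U$ and in the admissible $z$,

$$\log\frac{\Pi(\delta)}{\Pi(\emptyset)}=(1+u)\,m\log p\,\Big[\Phi\Big(\frac{|\delta|}m\Big)+o(1)\Big],\qquad\Phi(x)=\frac{a\varrho_0^2\,x}{1-(1-\varrho_0)x}-x.$$

We have $\Phi(x)\le-(1-a\varrho_0)x$ on $[0,1]$, and $\Phi'(1)=a-1>0$. Fix $x\in(0,1)$ with $\Phi(x)<\Phi(1)$. Put $l_0=\lfloor xm\rfloor$ and $\mathcal A=\{\delta\subseteq U:|\delta|>l_0\}$. There are only $2^m=p^{o(m)}$ subsets of $U$. Hence $\Pi(\mathcal A)\to0$, and for some $c>0$ and large $p$,

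$$m\,\Pi(|\delta|=l_0)\le p^{-2cm}\,\Pi(U).$$

At stationarity, the probability of a step from $\mathcal A$ to $\mathcal A^c$ is $\mathbb E\,\mathsf{Var}(\mathbf 1_{\mathcal A}|\theta)$. Given $\theta$, the inclusion indicators are independent. The Efron–Stein inequality gives

$$\mathsf{Var}(\mathbf 1_{\mathcal A}|\theta)\le\sum_{j\in U}\Pi\big(j\notin\delta,\ |\delta|=l_0\ \big|\ \theta\big)\le m\,\Pi\big(|\delta|=l_0\ \big|\ \theta\big).$$

For the chain started from $U$, each term of the sum in (5.16) is therefore at most $p^{-2cm}$. This proves part 1.

*Part 2.* Now $\xi=z=X\theta^\circ$, and adding columns outside $U$ does not change $Q$. Let $b=a\varrho_0(1+u)<1$. By (5.17), $e^{\chi_F}=e^{g(F)}\le(2p^b)^{|F\cap U|}$. So for all $l$,

$$\sum_{|F|=l}e^{g(F)}\le(p+2mp^b)^l\le(2p)^l.$$

This gives (5.7) for large $p$. With (5.11) it also gives $\Pi(|\delta|=l)\le(2p^{-u})^l$. Hence $\Pi(\emptyset)\ge1/2$ and $\Pi(\mathcal D_k)\ge1-4p^{-u(k+1)/2}$ for every $k$.

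Three hypotheses of [1, Theorem 6] remain to be checked.

- Its lower bound on $k$ reads $k+1\ge(4+4/u+o(1))m$ here, and is met with some $k=O(m)$.
- Its noise condition is $|X_j'L_\delta^{-1}\xi|\le2\sqrt{(k+1)n\log p}$. This follows from $\|\xi\|_2^2=2bm\log p$ and $k\ge m$.
- Its eigenvalue condition follows from $X_{\delta^c}'L_\delta^{-1}X_{\delta^c}\succeq\varrho nI$ for all $\delta$. This holds because $I/\tau+X_{\delta^c}'L_\delta^{-1}X_{\delta^c}$ is a Schur complement in $G$, and $G\succeq(1/\tau+\varrho n)I$. ∎

## Appendix A. Some technical results

The first lemma is known; see Guo and Zhang [8]. We include its short proof.

**Lemma 12.** *Let $\theta$ be a Gaussian vector whose correlation matrix satisfies $C\preceq\kappa I$. Then $\mathsf{Var}(\sum_j\phi_j(\theta_j))\le\kappa\sum_j\mathsf{Var}(\phi_j(\theta_j))$ for all bounded functions $\phi_j$.*

*Proof.* Expand each $\phi_j$ in the orthonormal Hermite polynomials of the standardized $\theta_j$. Let $c_d\in\mathbb R^p$ collect the coefficients of degree $d$. The two sides are $\sum_{d\ge1}c_d'C^{\circ d}c_d$ and $\kappa\sum_{d\ge1}\|c_d\|_2^2$, where $\circ$ denotes the entrywise product. By the Schur product theorem, $\kappa I-C^{\circ d}=(\kappa I-C)\circ C^{\circ(d-1)}\succeq0$. ∎

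**Lemma 13.** *Let $m\ge1$. Let $\psi$ and $\phi$ be nonnegative functions on the subsets of size $m$ and $m-1$, respectively, of a finite set $E$. Then*

$$\sum_{|F|=m}\psi(F)^{1/m}\prod_{j\in F}\phi(F-j)^{1/m}\le\Big(\sum\psi\Big)^{1/m}\sum\phi.$$

*Proof.* For $m=1$ there is equality. For $m\ge2$, Hölder's inequality bounds the left side by $(\sum\psi)^{1/m}\,Y^{(m-1)/m}$, where $Y=\sum_F\prod_{j\in F}\phi(F-j)^{1/(m-1)}$.

The Loomis–Whitney inequality [12], in its functional form, states that for $\phi\ge0$ on $E^{m-1}$,

$$\sum_{x\in E^m}\prod_{i=1}^m\phi(x_{-i})^{1/(m-1)}\le\Big(\sum_{x\in E^{m-1}}\phi(x)\Big)^{m/(m-1)},$$

where $x_{-i}$ is $x$ without its $i$-th entry. Apply it to the symmetric extension of $\phi$ that vanishes on tuples with a repeated entry. This gives $m!\,Y\le\big((m-1)!\sum\phi\big)^{m/(m-1)}$. Hence

$$Y^{(m-1)/m}\le\frac{(m!)^{1/m}}m\sum\phi\le\sum\phi.\qquad∎$$
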